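# Dynamic self-triggered control for uncertain nonlinear systems: exact Lyapunov conditions and a cube-root law for the window length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic self-triggered control (STC) selects the next sampling instant by comparing a Lyapunov function with a moving average of its last $m$ values. We determine what this kind of memory can achieve for nonlinear systems with a time-varying uncertainty that vanishes at the origin. We assume bounded sampling intervals, bounded growth of the Lyapunov function between samples, and one interval that yields more than the prescribed exponential decay. The best average sampling interval that any self-triggered scheme can guarantee uniformly at this decay rate is then characterized exactly by a one-parameter family of decoupled static Lyapunov inequalities. From solutions with common bounds we build a mechanism that uses only the current state and a discounted moving average. The mean of any $m$ consecutive intervals falls short of the certified value by at most $O(m^{-1/3})$. One globally Lipschitz uncertain system shows that this exponent cannot be improved. For an uncertain planar linear system, dynamic STC beats every static rule by a factor that is unbounded for small decay rates and long permitted intervals.

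## I. Introduction

When a feedback loop is closed over a shared network, the load that it causes is determined by its average sampling interval. Event-triggered and self-triggered control aim to enlarge this average by adapting the sampling instants to the state [3], [4]. Girard [5] added a dynamic variable to event-triggered rules, and Hertneck and Allgöwer [1] carried this idea over to STC for nonlinear systems. Their mechanism stores the last $m$ values of a Lyapunov function and holds a finite list of bounds on its evolution, some of which permit growth. The moving average of the stored values decides which bound may be used. Discounted averages, other filters and disturbances are treated in [2].

The guarantees in [1], [2] concern stability and the smallest sampling interval, while the saving of samples is shown by simulation. This leaves open which average interval dynamic STC can guarantee, whether another kind of memory would do better, how long the window must be, and whether memory is needed at all.

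For linear systems, average intervals have been computed [6] and nearly maximized [7] through finite abstractions. In [7], each single interval must respect a deadline, and the authors remark that static strategies suffice for that problem. Finite sampling sequences for linear systems are optimized in [8], and optimal schedules for $h_2$ and $h_\infty$ control are found in [9].

This paper answers the four questions for uncertain nonlinear systems, with bounded intervals and a prescribed exponential decay rate, under the growth and fall-back conditions of Assumption 1.

1. The optimal uniformly guaranteed average interval is characterized exactly by static Lyapunov inequalities, one for each value of a scalar price. The inequalities for different prices are not coupled (Theorem 2).
2. The moving average is the only memory needed to approach this optimum. If the inequalities hold with common bounds, a window of length $m$ loses at most $O(m^{-1/3})$, and about $m^{1/3}$ inequalities are used (Theorem 1).
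3. The exponent $1/3$ is sharp for a particular uncertain system (Theorem 3). On that system, an exponential filter with time constant $m$ loses only $O(1/m)$ in the long run. The choice of the filter, raised as future work in [1], therefore changes the order of the loss.
4. For an uncertain planar system, no static rule comes within a constant factor of dynamic STC, whichever Lyapunov function it is based on (Proposition 2).

Several ideas come from other areas. Reducing two objectives to their weighted sums goes back to Blackwell [10], and is known for mean-payoff games on finite graphs [11]. Using an accumulated slack as a price is the principle of virtual queues [12]. Our inequalities resemble reverse average dwell-time conditions [13]. The balance behind the exponent $1/3$ also occurs in online optimization with limited switching [14]. The proofs below do not rely on these results.

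Section II describes the setup, and Section III introduces the Lyapunov inequalities. Section IV contains the mechanism and the main results. The comparison with static STC is made in Section V, and Section VI concludes. Longer proofs are in the Appendix.

### Notation and definitions

The Euclidean norm is $|\cdot|$ and the imaginary unit is $\mathrm i$. We write $[y]_+=\max\{y,0\}$ and $\operatorname{sat}(y;l,u)=\min\{\max\{y,l\},u\}$.

## II. Setup

As in [1], plant and controller are combined into

$$\dot x=f(x,e,d),\qquad e(t)=x(t_j)-x(t),\quad t\in[t_j,t_{j+1}), \tag{1}$$

with $x(t)\in\mathbb R^{n_x}$ and $t_0=0$. The uncertainty $d$ is any measurable signal with values in a compact set $\mathcal D$. The function $f$ is continuous, locally Lipschitz in $(x,e)$ uniformly in $d$, and satisfies $f(0,0,d)=0$. The nominal case of [1] is obtained when $\mathcal D$ is a single point.

We fix a continuous positive definite function $V$, a region $\mathcal R=\{x\mid V(x)\le \bar V\}$ with $\bar V\in(0,\infty]$, and a decay rate $\epsilon>0$. We write

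$$x_j=x(t_j),\qquad h_j=t_{j+1}-t_j,\qquad v_j=e^{\epsilon t_j}V(x_j).$$

Intervals are taken from a set $\mathcal H\subseteq[h_{\min},h_{\max}]$ with $0<h_{\min}\in\mathcal H$ and $h_{\max}<\infty$. An interval $h\in\mathcal H$ is *admissible* at $x\in\mathcal R$ if all solutions that start with a sample at $x$ exist on $[0,h]$ and stay in $\mathcal R$. The set of their end points is denoted by $\Phi(h,x)$.

A *scheme* chooses at each $t_j$ an admissible $h_j$ as an arbitrary function of the past. It may know $f$ and have unlimited memory. It is *static* if $h_j=\Gamma(x_j)$.

**Definition 1.** A scheme *achieves* $\tau$ if there is $c_0\ge0$ such that

$$v_j\le e^{c_0}v_0,\qquad t_j\ge \tau j-c_0 \tag{2}$$

for all $j$, all $x_0\in\mathcal R$ and all $d$. The supremum of all achievable $\tau$ is denoted by $\tau^*$.

The dynamic variable stores the last $m$ values of $V$. With $v_k=v_0$ for $k<0$, let

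$$C_j=\frac1m\sum_{k=j-m+1}^{j}v_k,\qquad b_j=\ln\frac{C_j}{v_j}, \tag{3}$$

where $b_j=\infty$ if $v_j=0$. We call $b_j\ge-\ln m$ the *budget*. The values in (3) are discounted as in [2], so that all window lengths are compared at the same decay rate.

The logic of [1], [2] is to ensure $v_{j+1}\le C_j$, or else to use a fall-back interval for which $v_{j+1}\le v_j$. The first inequality implies the undiscounted average condition of [1]. In both cases,

$$v_{j+1}\le\max\{v_{j-m+1},\dots,v_j\}. \tag{4}$$

The same is true for any other weighted mean over the window.

**Definition 2.** The supremum of all $\tau$ achieved by schemes that satisfy (4) along all solutions is denoted by $\tau_m$.

## III. Preliminaries

**Assumption 1.** There are $\beta>0$ and $B_0\ge\max\{1,\beta\}$ such that the following holds for all solutions that start with a sample at $x\in\mathcal R$.

- (a) If $h$ is admissible at $x$, then $e^{\epsilon t}V(x(t))\le e^{B_0}V(x)$ on $[0,h]$.
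- (b) The interval $h_{\min}$ is admissible at $x$. Moreover, $e^{\epsilon t}V(x(t))\le V(x)$ on $[0,h_{\min}]$, and $e^{\epsilon h_{\min}}V(x(h_{\min}))\le e^{-\beta}V(x)$.

Part (a) follows from Gronwall's inequality if $|f(x,e,d)|$ is bounded by a multiple of $|x|+|e|$ and $V$ has quadratic upper and lower bounds. Part (b) is provided by the fall-back parameter set of [1] whenever its rate $\epsilon_1$ exceeds $\epsilon$.

For $B\ge B_0$ and $x^+\in\Phi(h,x)$, we measure the growth over one interval by

$$g(x,h,x^+)=\max\Big\{-B,\ \ln\frac{e^{\epsilon h}V(x^+)}{V(x)}\Big\},$$

with $g=-B$ if $x^+=0$. Thus $-B\le g\le B_0$. We abbreviate $g_j=g(x_j,h_j,x_{j+1})$.

**Definition 3.** A *certificate for $\tau$ at price $q\ge0$*, with bounds $B\ge B_0$ and $c>0$, consists of a static rule $\Gamma$ and a function $W:\mathcal R\to[0,c]$ such that

$$W(x^+)-W(x)+q\,g(x,h,x^+)\le h-\tau \tag{5}$$

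for all $x\in\mathcal R$, $h=\Gamma(x)$ and $x^+\in\Phi(h,x)$. The supremum of all $\tau$ that have a certificate at price $q$ is denoted by $\tau(q)$.

No regularity is required of $\Gamma$ or $W$. For $q>0$ and $V_q=e^{W/q}V$, condition (5) gives the Lyapunov inequality

$$V_q(x^+)\le \exp\Big(-\epsilon h+\frac{h-\tau}{q}\Big)V_q(x). \tag{6}$$

Conversely, (6) implies (5) when $B\ge(\tau+c)/q$. Relative to the prescribed decay, $V_q$ may grow over intervals longer than $\tau$ and must shrink over shorter ones. A single certificate need not imply either stability or a large average interval.

The parameter sets of [1] give simple certificates. If $V(x^+)\le e^{-\epsilon_ih}V(x)$ holds globally for a fixed $h\in\mathcal H$, then $\Gamma\equiv h$ and $W\equiv0$ certify $\tau=h+q(\epsilon_i-\epsilon)h$.

A finite window forgets, so the budget can drop even when $v_j$ does not grow. The next result bounds this loss.

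**Proposition 1.** Let Assumption 1 hold and let $K>0$. Along any solution under any scheme, define

$$\lambda_j=\big[\min\{b_j-g_j,K\}-\min\{b_{j+1},K\}\big]_+ .$$

Then the sum of any $m$ consecutive $\lambda_j$ is at most $K+\ln m$.

*Proof.* See Appendix A.

## IV. Dynamic STC with a guaranteed average interval

### A. General idea

Inequality (5) describes an exchange: growth of $\ln v_j$ by one unit earns $q$ units of time. We let the budget set the price. A large budget leads to a low price and thus to rules that favor long intervals. A small budget leads to a high price and finally to the fall-back. Since the price is a function of the budget, the exchanges nearly cancel whenever the budget returns to an earlier value.

Three losses remain. Only finitely many prices are available, a change of certificate can cost up to $c$, and the window forgets part of the budget. The mechanism balances these losses.

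### B. Determining the next sampling instant

Let $Q=h_{\max}/\beta$ and $\tau\le h_{\max}$. By Assumption 1(b), the pair $\Gamma_0\equiv h_{\min}$, $W_0\equiv0$ is a certificate for $\tau$ at price $Q$. Choose an integer $n\ge1$ and set

$$q_i=Q(1-i/n),\qquad i=0,\dots,n.$$

Suppose that $(\Gamma_i,W_i)$, $i=1,\dots,n$, are certificates for $\tau$ at the prices $q_i$, with common bounds $B$ and $c$.

> **Algorithm 1.** Computation of $h_j$ from $x_j$ and the moving average.
> 1. Compute $b_j$ from (3) and set $\xi_j=\operatorname{sat}\big(b_j/(4Bn);0,n\big)$.
> 2. Take the smallest $i\in\{0,\dots,n\}$ that minimizes $W_i(x_j)+4c\,|\xi_j-i|$.
> 3. Set $h_j=\Gamma_i(x_j)$.

The algorithm stores only the window. It neither counts samples nor remembers the last index. As in [1], one pass through the list is needed per sample. Unlike in [1], the longest safe interval is not necessarily selected.

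### C. Guarantees and optimality

**Theorem 1.** Let Assumption 1 hold, let certificates be given as in Section IV-B, and set $\kappa=QB+2c$. Under Algorithm 1, the following holds for all $x_0\in\mathcal R$ and all $d$.

- (a) At each sampling instant, $v_{j+1}\le C_j$ holds or the fall-back is used. Hence (4) holds, and $V(x(t))\le e^{-\epsilon t}V(x_0)$ for all $t\ge0$.
- (b) For every $k\ge0$,
$$\frac{t_{k+m}-t_k}{m}\ge\tau-\kappa\Big(\frac1n+\frac{8n^2+2\ln m}{m}\Big). \tag{7}$$

For $n=\lceil m^{1/3}/2\rceil$, the right-hand side of (7) is at least $\tau-12\kappa m^{-1/3}$.

*Proof.* See Appendix B.

The next result shows that neither the form of the certificates nor the form of the mechanism is a restriction.

**Theorem 2.** Under Assumption 1,

$$\tau^*=\inf_{0\le q\le Q}\tau(q)=\lim_{m\to\infty}\tau_m . \tag{8}$$

Every $\tau<\tau^*$ is achieved by Algorithm 1, with suitable certificates, for all sufficiently large $m$.

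*Proof.* See Appendix C.

Thus the decay and the average interval never have to be certified together. It is enough to solve one static problem for each price. The proof obtains the certificates by finitely many steps of value iteration on $\mathcal R$.

### D. Sharpness of the dependence on the window length

**Theorem 3.** For each $\epsilon>0$ there is a system (1) with $n_x=6$, $\mathcal D=[0,1]$, $V(x)=|x|^2$, $\mathcal R=\mathbb R^6$ and $\mathcal H=[1,8]$ that has the following properties. The function $f$ is globally Lipschitz in $(x,e)$, Assumption 1 holds with $\beta=1$, and $\tau=6$ has a certificate at every price with $B=c=5$. For every $m\ge2$:

- (a) Every scheme that ensures $v_j\le e^{c_0}v_0$ for all $j$ has a solution with
$$t_m\le 6m-\tfrac14m^{2/3}+2c_0+\tfrac12 .$$
- (b) It holds that $\tau^*=6$ and
$$\tfrac14\,m^{-1/3}\le\tau^*-\tau_m\le600\,m^{-1/3}.$$

*Proof.* See Appendix D.

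By (a), no scheme with the prescribed decay improves the order of the loss over $m$ samples, whatever its memory. By (b), a scheme that obeys (4) suffers this loss even in the long run. A filter that forgets gradually does better.

**Corollary 1.** In the setting of Theorem 1, take $n=m\ge2$ and replace the average in (3) by
$$C_0=v_0,\qquad C_j=(1-1/m)\,C_{j-1}+v_j/m .$$
Then Algorithm 1 ensures $V(x(t))\le e^{-\epsilon t}V(x_0)$ and achieves $\tau-3\kappa/m$.

*Proof.* See the end of Appendix B.

## V. Example

We now compare dynamic STC with all static rules. Consider a planar integrator in a frame that rotates at an uncertain speed. In complex notation,

$$\dot z=\mathrm i\,d(t)\,z-z(t_j),\qquad |d(t)|\le1. \tag{9}$$

Let $V=|z|^2$, $\mathcal R=\mathbb C$, $\mathcal H=[1,H]$ and $\epsilon\in(0,1]$.

**Proposition 2.** Every static rule under which all solutions of (9) tend to zero satisfies $\Gamma(z)<2\pi$ for all $z\ne0$. In contrast, Assumption 1 holds with $\beta=\ln4-\epsilon$ and $B_0=\epsilon H+2\ln(1+H)$, and

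$$\tau^*\ge\frac{\beta H+B_0}{\beta+B_0}. \tag{10}$$

The right-hand side tends to $(\ln 4)/\epsilon$ as $H\to\infty$.

*Proof.* After a sample at time zero, and with $\varphi(t)=\int_0^td(s)\,ds$,

$$z(t)=e^{\mathrm i\varphi(t)}\Big(1-\int_0^te^{-\mathrm i\varphi(s)}ds\Big)z(0).$$

If $h=\Gamma(z(0))\ge2\pi$, the constant signal $d=2\pi/h$ gives $z(h)=z(0)$. This is pathological sampling in the sense of [15]. A static rule repeats its choice forever, so the solution does not tend to zero.

The formula also gives $|z(t)|\le(1+t)|z(0)|$. For $t\le1$, it gives
$$|z(t)|\le(1-t+t^2/2)\,|z(0)|\le e^{-t/2}|z(0)|,$$
and in particular $|z(1)|\le|z(0)|/2$. This proves Assumption 1.

With $W\equiv0$, the rules $\Gamma\equiv1$ and $\Gamma\equiv H$ show that $\tau(q)\ge\max\{1+q\beta,\ H-qB_0\}$. Averaging the two terms with weights proportional to $B_0$ and $\beta$ eliminates $q$. Theorem 2 then yields (10). ∎

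A moderate window is enough to see the effect. Take $\epsilon=0.01$ and $m=30$, the values used in [1], and $H=1000$. Use the threshold rule that selects $H$ if $b_j\ge B_0\approx23.82$ and selects $1$ otherwise. It satisfies (4).

After 20 consecutive short intervals, $b_j\ge20\beta-\ln30>24.1$. Hence any 21 consecutive intervals include a long one, and their mean is at least $1020/21>48$. This exceeds the limit for static rules by a factor of more than seven.

## VI. Summary and outlook

Under Assumption 1, a discounted moving average of the Lyapunov function is the only memory needed to approach the optimal uniformly guaranteed average sampling interval. This optimum is described exactly by decoupled static Lyapunov inequalities. For certificates with common bounds, the worst-case loss caused by a window of length $m$ has order $m^{-1/3}$.

Some questions remain. The bounds $B$ and $c$ may grow as $\tau$ approaches $\tau^*$, so Theorem 1 gives a rate relative to $\tau^*$ only if they can be controlled. Theorem 3 and Proposition 2 both use the uncertainty, and the sharp exponent for nominal systems is not determined here. Disturbances that persist at the origin are not covered.

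## Appendix

### A. Proof of Proposition 1

Fix $m$ consecutive indices $j$. If $b_{j+1}\ge K$, then $\lambda_j=0$. If this holds for all of them, we are done. Otherwise, let $k-1$ be the first of them with $b_k<K$. Then $v_k>0$ and $\lambda_{k-1}\le K-b_k$. The remaining indices lie in $\{k,\dots,k+m-2\}$.

For $k\le j\le k+m-1$, write $mC_j=O_j+R_j$ with

$$O_j=\sum_{l=j-m+1}^{k}v_l,\qquad R_j=\sum_{l=k+1}^{j}v_l .$$

Here $O_j$ is positive and nonincreasing, and $R_j$ is nonnegative and nondecreasing. For $k\le j\le k+m-2$, this gives

$$\frac{C_j}{C_{j+1}}\le\frac{O_j+R_j}{O_{j+1}+R_j}\le\frac{O_j}{O_{j+1}} .$$

If $v_{j+1}=0$, then $\lambda_j=0$. Otherwise $v_j>0$ by Assumption 1(a), and

$$b_{j+1}\ge b_j-g_j-\ln(C_j/C_{j+1}). \tag{11}$$

In both cases $\lambda_j\le\ln(O_j/O_{j+1})$. These bounds are nonnegative, and their sum over $k\le j\le k+m-2$ is $\ln(mC_k/v_k)=\ln m+b_k$. Adding $K-b_k$ proves the claim. ∎

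### B. Proof of Theorem 1 and Corollary 1

Let $L=4Bn$ and $K=nL$. Let $Z_j$ be the minimum in step 2 of Algorithm 1, and let $i$ be the selected index. The index nearest to $\xi_j$ shows that $0\le Z_j\le3c$. Since $W_i\ge0$,

$$|\xi_j-i|\le3/4. \tag{12}$$

*Part (a).* If $i\ge1$, then (12) gives $b_j\ge L/4\ge B_0$. By Assumption 1(a), $e^{\epsilon t}V(x(t))\le C_j$ on $[t_j,t_{j+1}]$. If $i=0$, Assumption 1(b) bounds the same quantity by $v_j$. Induction on $j$ gives the bound $v_0$ for all $t$.

*Part (b).* Define

$$p(b)=Q\big(1-\operatorname{sat}(b/K;0,1)\big),\qquad G(b)=\int_b^\infty p(s)\,ds .$$

The function $G$ is nonincreasing, is Lipschitz with constant $Q$, and vanishes on $[K,\infty]$. With $\lambda_j$ from Proposition 1,

$$G(b_{j+1})\le G(b_j-g_j)+Q\lambda_j=G(b_j)+\bar q\,g_j+Q\lambda_j,$$

where $\bar q$ is a value of $p$ between $b_j$ and $b_j-g_j$. We have $|\bar q-p(b_j)|\le QB/K\le Q/(4n)$. By (12), $|p(b_j)-q_i|\le3Q/(4n)$. Therefore

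$$G(b_{j+1})-G(b_j)\le q_ig_j+QB/n+Q\lambda_j. \tag{13}$$

The definition of $\lambda_j$ gives $\xi_j-\xi_{j+1}\le(B+\lambda_j)/L$, and hence
$$|\xi_{j+1}-\xi_j|\le\xi_{j+1}-\xi_j+2(B+\lambda_j)/L .$$
Using the index $i$ as a candidate at time $j+1$, we obtain

$$Z_{j+1}-Z_j\le W_i(x_{j+1})-W_i(x_j)+4c(\xi_{j+1}-\xi_j)+\frac{2c}{n}+\frac{2c}{B}\lambda_j. \tag{14}$$

Set $U_j=G(b_j)+Z_j-4c\,\xi_j$. Adding (13) and (14) and applying (5) yields

$$\tau-h_j\le U_j-U_{j+1}+\frac{\kappa}{n}+\frac{\kappa}{B}\lambda_j. \tag{15}$$

Since $b_j\ge-\ln m$ and $B\ge1$, all $U_j$ lie in an interval of length

$$Q(K+\ln m)+3c+4cn\le\kappa(4n^2+\ln m).$$

By Proposition 1, the last term of (15) sums over $m$ consecutive indices to at most $\kappa(4n^2+\ln m)$. Summing (15) therefore proves (7).

For $n=\lceil m^{1/3}/2\rceil$, we have $m^{1/3}/2\le n\le m^{1/3}$ and $\ln m\le m^{2/3}$. This gives the last statement of the theorem.

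*Corollary 1.* For the exponential filter, $C_j$ is again a convex combination of $v_0,\dots,v_j$, and $C_j\ge v_j/m$. Thus the decay bound, inequality (15) and the bound on $U_j$ remain valid. Since $C_{j+1}\ge(1-1/m)C_j$, inequality (11) gives $\lambda_j\le1/(m-1)\le2/m$. Summing (15) with $n=m$ proves the claim. ∎

### C. Proof of Theorem 2

Clearly $\tau_m\le\tau^*$. We prove the two remaining inequalities.

*Step 1: $\tau^*\le\tau(q)$ for each $q$.* Let a scheme achieve $\tau$ with constant $c_0$, and let $\delta>0$. Choose an integer $N\ge1$ with $\delta N\ge(q+1)c_0$, and set $B=NB_0$.

Along every solution under this scheme, $\sum_{j<N}g_j\le c_0$. Indeed, if some $g_j$ equals $-B$, the sum is at most $-B+(N-1)B_0<0$. Otherwise it equals $\ln(v_N/v_0)$.

Consider the stage cost $\ell=qg+\tau-\delta-h$. By (2), its sum over the first $N$ steps is at most $(q+1)c_0-\delta N\le0$. Define bounded functions on $\mathcal R$ by $J_0=0$ and

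$$J_{k+1}(x)=\inf_{h}\ \sup_{x^+\in\Phi(h,x)}\big(\ell(x,h,x^+)+J_k(x^+)\big),$$

where $h$ ranges over the admissible intervals. Against any scheme, $d$ can be chosen interval by interval so that each supremum is approached. Hence $J_N\le0=J_0$.

Let $W=\min_{0\le k<N}J_k$. For each $x$ there is $k\in\{1,\dots,N\}$ with $J_k(x)\le W(x)$. Let $\Gamma(x)$ attain the infimum in $J_k(x)$ up to $\delta$. For all $x^+\in\Phi(\Gamma(x),x)$,

$$\ell+W(x^+)\le\ell+J_{k-1}(x^+)\le W(x)+\delta .$$

After a constant is added to $W$, this is a certificate for $\tau-2\delta$ at price $q$.

*Step 2: $\inf_q\tau(q)\le\liminf_m\tau_m$.* Let $\tau+\delta<\inf_{0\le q\le Q}\tau(q)$ with $\delta>0$. Summing (5) for $q=0$ shows that $\tau(0)\le h_{\max}$, so $\tau\le h_{\max}$.

Each $q\in[0,Q]$ has a certificate for $\tau+\delta$ with some bounds $B_q,c_q$. Since $|g|\le B_q$, the same pair certifies $\tau$ at all nonnegative prices within $\delta/B_q$ of $q$. Finitely many of these neighborhoods cover $[0,Q]$.

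Increasing $B$ does not increase $g$ and therefore preserves (5). Thus $\tau$ has certificates at all prices in $[0,Q]$ with common bounds. By Theorem 1, Algorithm 1 satisfies (4) and achieves $\tau-12\kappa m^{-1/3}$, where $\kappa$ does not depend on $m$. This proves (8) and the last statement of the theorem. ∎

### D. Proof of Theorem 3

In the following system, the scheme sets the price at which growth of $V$ is exchanged for time, and each change of this price costs a short interval. The uncertainty chooses the direction of the exchange. It can also suspend the exchange until the window has forgotten the budget.

*Step 1: The system.* Identify $\mathbb R^6$ with $\mathbb C^3$. Let $\hat x=x+e$ be the last sample. Denote the arguments of the components $x^{(k)}$ and $\hat x^{(k)}$ by $\varphi_k$ and $\hat\varphi_k$. Let $\psi$ be smooth and nondecreasing, with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$.

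From the sample, define

$$u=\tfrac32(1+\sin\hat\varphi_2),\qquad p=\operatorname{sat}(u;1,2),$$

$$a=\operatorname{sat}\big(2\sin\hat\varphi_3;\,-\min\{u,1\},\,\min\{3-u,1\}\big),\qquad h^*=6+pa\in[4,8].$$

Further, let $s=\frac5\pi(\varphi_1-\hat\varphi_1)\bmod 10$, let $w=\operatorname{sat}(2\cos\varphi_3;0,1)$, and set

$$A(s)=-\psi(s)+\psi(s-2)\big(1+a+w(s-h^*)\big),\qquad F=(1-\psi(s-8))\,\frac{\partial A}{\partial s},$$

$$\omega_1=\pi/5,\qquad \omega_2=2\pi\psi'(s-1),\qquad \omega_3=2\pi d\,\psi'(s).$$

Both $F$ and the $\omega_k$ are bounded Lipschitz functions of the six angles.

To avoid points where an angle is undefined, let $\nu(x)=3\min_k|x^{(k)}|^2/|x|^2$ and

$$\rho=\max\Big\{\tfrac13,\ \min\big\{\nu(x),\ \nu(\hat x),\ e^5|\hat x|^2/|x|^2\big\}\Big\},\qquad \mu=\min\{3\rho-1,1\},$$

with $\rho=1/3$ if $x=0$ or $\hat x=0$. With $\Lambda=3(1+\sup|F|)$, the system is

$$\dot x^{(k)}=\Big(\tfrac12\big(\mu F-\epsilon-\Lambda(1-\rho)\big)+\mathrm i\,\mu\,\omega_k\Big)x^{(k)},\qquad k=1,2,3. \tag{16}$$

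The coefficient in (16) is bounded, and it is constant where $\rho=1/3$. Elsewhere, all components of $x$ and $\hat x$ have modulus at least a fixed multiple of $|x|$, so its local Lipschitz constant is $O(1/|x|)$. Hence $f$ is globally Lipschitz in $(x,e)$.

*Step 2: One sampling interval.* First replace $\rho$ in (16) by the constant $\max\{1/3,\nu(\hat x)\}$. All components have the same relative growth, so $\nu(x)$ stays constant. Let $y=\ln(e^{\epsilon t}V(x))$.

- If $\nu<2/3$, then $\dot y\le-1$.
- If $\nu\ge2/3$, then $\mu=1$ and $s$ is the time since the last sample. The angle $\varphi_3$, and thus $w$, is constant for $s\ge1$, while $F$ does not depend on $w$ for $s\le2$. Hence $y$ increases by at most $A(h)\le5$ over a time $h\le8$, and by exactly $A(h)$ if $\nu=1$.

In both cases $|x|^2\le e^5|\hat x|^2$. So these functions solve (16) itself, and by uniqueness they are its solutions. Assumption 1 follows with $\beta=1$ and $B_0=5$.

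For $\nu\ge2/3$, we note three further facts.

- An interval $h\ge2$ leaves $u$ unchanged.
- A suitable $h\in[1,2]$ moves $u$ to any desired value in $[0,3]$, and it has $A(h)=-1$.
- A suitable constant $d$ gives $\varphi_3$ any desired value from $s=1$ on.

*Step 3: Certificates.* On the invariant set where $x=0$ or $\nu<2/3$, take $\Gamma=8$ and $W=0$. Elsewhere, define a target $u_q$ by $u_q=0$ for $q<1$, $u_q=q$ for $1\le q\le2$, and $u_q=3$ for $q>2$.

If $u\ne u_q$, set $W=5$ and choose $h\in[1,2]$ that moves $u$ to $u_q$. Then (5) holds for $\tau=6$, because $g\le-1$ and $h-6\ge-5$.

If $u=u_q$, set $W=0$ and $h=h^*$. Then $g\le a$, so (5) follows from $(q-p)a\le0$. This inequality holds in all three cases: we have $p=q$ for $1\le q\le2$; we have $p=1$ and $a\ge0$ for $u=0$; and we have $p=2$ and $a\le0$ for $u=3$.

Theorem 1 now applies with $Q=8$ and $\kappa=50$. It gives $\tau_m\ge6-600m^{-1/3}$.

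*Step 4: Choice of the uncertainty.* Fix a scheme, take an initial state with $\nu=1$, and let $y_j=\ln v_j$. Once $h_j$ has been chosen, we select $d$ on $[t_j,t_{j+1})$ so that $\varphi_3$ ends in $\{0,\pi,\pm\pi/4,\pm3\pi/4\}$. This allows two independent choices.

First, we set $w=1$ if $h_j>h_j^*$ and $w=0$ otherwise. Second, we set the next value of $a$. The value $a=0$ is always available, $a=-1$ is available if the next $p$ exceeds $1$, and $a=1$ is available if the next $p$ is less than $2$. The first value of $a$ is set through the initial state.

Call a step *short* if $h_j<3$ and *regular* otherwise. With $\sigma_j=[h_j-h_j^*]_+$,

$$\begin{aligned}
&\text{short:}&&|y_{j+1}-y_j|\le1, &&6-h_j\ge3,\\
&\text{regular:}&&y_{j+1}-y_j=a_j+\sigma_j, &&6-h_j\ge-p_ja_j-\sigma_j,\quad p_{j+1}=p_j .
\end{aligned} \tag{17}$$

Suppose that the scheme is bound to keep $y_j$ at or below a level $\bar y$, and let $r_j=\bar y-y_j\ge0$. Define

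$$\delta=\tfrac12m^{-1/3},\qquad K=2m^{2/3}-1,\qquad P(r)=\max\{2-\delta^2r,\tfrac32\},\qquad M(r)=\int_0^rP(s)\,ds .$$

The function $P$ is affine on $[0,K+1]$. The function $M$ is concave, with $\frac32r\le M(r)\le2r$. For $m\ge2$,

$$(K-1)/2\ge m\delta/2=m^{2/3}/4. \tag{18}$$

*Step 5: Exchange phase.* As long as $r_j<K$, choose $a_j=-1$ if $p_j\ge P(r_j)$, and $a_j=1$ otherwise. These values are available because $3/2\le P\le2$. Let

$$D_j=|P(r_j)-p_j|=a_j\big(P(r_j)-p_j\big),\qquad E_j=\min\{D_j/\delta,1\}.$$

We claim that every step of this phase satisfies

$$6-h_j-\big(M(r_{j+1})-M(r_j)\big)+\tfrac12(E_{j+1}-E_j)\ge\delta/2. \tag{19}$$

For a short step, the left-hand side is at least $3-2-\frac12=\frac12$.

For a regular step, $r_{j+1}=r_j-a_j-\sigma_j\in[0,K+1]$. Concavity of $M$ and $P\ge3/2$ give
$$M(r_{j+1})-M(r_j)\le-a_jP(r_j)-\tfrac32\sigma_j .$$
By (17), the left-hand side of (19) is therefore at least

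$$D_j+\sigma_j/2+(E_{j+1}-E_j)/2 .$$

Since $p_{j+1}=p_j$, we also have $D_{j+1}\ge D_j+\delta^2-\delta^2\sigma_j$, and thus

$$E_{j+1}\ge\min\{D_j/\delta+\delta,1\}-\delta\sigma_j .$$

If $D_j/\delta+\delta\le1$, then $E_{j+1}-E_j\ge\delta-\delta\sigma_j$. Otherwise $D_j\ge\delta(1-\delta)\ge\delta/2$ and $E_{j+1}-E_j\ge-\delta\sigma_j$. Either case proves (19).

Hence $N$ steps of this phase that lead from $r$ to $r'$ satisfy

$$\sum(6-h_j)\ge N\delta/2-\tfrac12+M(r')-M(r). \tag{20}$$

*Step 6: Waiting phase.* Once a value $r'\ge K$ is reached, choose $a_j=0$. By (17), a regular step has $6-h_j\ge y_j-y_{j+1}$, and a short step has $6-h_j\ge y_j-y_{j+1}+2$. The net increase of $y$ cannot exceed $r'$. A waiting phase with $k$ short steps therefore satisfies

$$\sum(6-h_j)\ge2k-r'\ge2k-M(r')+K/2. \tag{21}$$

*Step 7: Proof of (a).* Take $\bar y=y_0+c_0$, so that $M(r_0)\le2c_0$. If the exchange phase lasts at least $m$ steps, (20) gives

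$$6m-t_m\ge m^{2/3}/4-\tfrac12-2c_0 .$$

Otherwise, wait for the rest of the $m$ steps. Then (20) and (21) give $6m-t_m\ge(K-1)/2-2c_0$, and (18) completes the proof of (a).

In particular, $\tau^*\le6$. Together with Step 3, this shows $\tau^*=6$.

*Step 8: Proof of (b).* Let the scheme satisfy (4). Then the maximum of $y$ over the window never increases, so at any time it may serve as the level $\bar y$.

Start with $\bar y=y_0$ and repeat the following cycle. Run an exchange phase, which is empty if $r\ge K$ at its start. Then wait for exactly $m$ steps. Finally, reset $\bar y$ to the maximum of $y$ over the current window.

During the waiting phase, $y$ decreases only in short steps, and by at most one in each. After the reset, the new value $r''$ is thus at most $k$, so $M(r'')\le2k$. By (18), (20) and (21), a cycle of $N+m$ steps that starts at $r$ satisfies

$$\sum(6-h_j)\ge(N+m)\,\delta/2+M(r'')-M(r).$$

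We add these inequalities over the cycles, and use (20) if some exchange phase never ends. Since $M\ge0$ and $M(0)=0$, we obtain

$$t_j\le(6-\delta/2)\,j+\tfrac12$$

for infinitely many $j$. Hence $\tau_m\le6-\frac14m^{-1/3}$. The other bound in (b) was shown in Step 3. ∎
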